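# BISECTION SEARCH WITH DEPENDENT ERRORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A point $X^*$ is sought by asking whether it lies to the left or right of chosen points, and some answers are wrong. For independent, identically distributed errors, Waeber, Frazier, and Henderson showed that probabilistic bisection minimizes the expected posterior entropy and converges geometrically. We determine how far their independence assumption can be relaxed. Let $X^*$ be uniform, and let the errors have any known joint law that is unaffected by $X^*$ and by the queries. Let $\varepsilon_n$ be one minus the total variation distance between the first $n$ errors and fair coin flips. The least expected absolute residual after $n$ queries lies between $\varepsilon_n^2/4$ and $230\,\varepsilon_n^{(\sqrt5-1)/2}$, and neither exponent can be improved. A geometric rate is attainable exactly when $\varepsilon_n$ decays geometrically. Entropy-minimizing policies always exist, but they need not be consistent. For stationary ergodic errors with entropy rate $H<1$ bit, their limiting posterior is supported on at most $\lfloor 1/(1-H)\rfloor$ points, and this bound is attained for every $H$.

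**Key words.** probabilistic bisection, dependent errors, lower bounds, posterior entropy, consistency, golden ratio

**AMS subject classifications.** 93E20, 62C10, 60G42, 94A24

## 1. Introduction

In a noisy bisection search, an unreliable oracle reports on which side of a query point an unknown target $X^*$ lies. The probabilistic bisection algorithm (PBA) of Horstein [9] places each query at the posterior median. Waeber, Frazier, and Henderson [14] analyzed it when the responses are independently correct with probability $p>1/2$. They showed that it minimizes the expected posterior entropy (see also [10]), that it is consistent, and that its expected absolute residual decays geometrically.

Independence fails in simple situations such as the following:

(i) Bursts: the quality of a channel or scanner drifts, so that errors cluster.

(ii) Unknown reliability: $p$ is drawn once from a prior, so that the errors are only exchangeable.

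(iii) Faulty sensors: several sensors answer in turn, and it is not known which of them work.

Much of the later work retains independence. This includes further geometric convergence results for the PBA [6, 16] and sharp query counts for the discrete problem [7, 8]. Adversarial errors have long been studied under a budget on their number [12]. Xu [15, section 5] treats correlated errors that satisfy a prefix probability bound, which gives a sufficient condition for successful search.

More is known when arbitrary yes/no questions are allowed, because the problem is then one of coding with feedback. For stationary ergodic errors the capacity is one minus the entropy rate [1], and universal schemes exist for individual error sequences [11, 13]. These results concern transmission rates. To our knowledge, the error laws under which bisection can be consistent, or can converge geometrically in mean, have not been characterized.

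This paper gives both characterizations. They follow from a finite-time result, Theorem 5.1. For every error law, the optimal expected residual $r_n$ satisfies
$$\varepsilon_n^2/4\le r_n\le 230\,\varepsilon_n^{\kappa},\qquad \kappa=\frac{\sqrt5-1}{2}=0.618\ldots,$$
where $\varepsilon_n$ is the overlap of the first $n$ errors with fair coin flips. For comparison, quantization followed by standard random coding gives the exponent $1/2$ and needs arbitrary questions. Our policy uses only left/right questions. We also construct an oracle for which the exponent $\kappa$ cannot be exceeded even with arbitrary questions.

In addition, we show where the link between entropy and convergence found in [14] ends. For stationary ergodic errors with entropy rate below half a bit, every entropy-optimal policy converges at the best almost sure exponential rate. At each entropy rate in $[1/2,1)$ there is an example in which the *unique* entropy-optimal policy has expected residual at least $1/6$ forever.

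With arbitrary questions, it was already known that entropy-optimal policies can estimate poorly. The dyadic policy of [10], which asks for each binary digit once, is an example; see also [3]. In that setting, however, the PBA remains available as a consistent optimum.

Section 2 states the problem, and section 3 extends the PBA to dependent errors. Section 4 treats the entropy criterion. Section 5 states and proves the main result, and section 6 concludes. The proofs for section 4 are in the appendix. We write iid for independent and identically distributed, $|A|$ for Lebesgue measure, and $\log$ for the logarithm to base 2.

## 2. Problem statement

Unless stated otherwise, $X^*$ is uniform on $[0,1)$. Put $\sigma(x,y)=+1$ if $y\ge x$ and $\sigma(x,y)=-1$ otherwise. A query at $X_n\in[0,1]$ returns
$$Z_n=\sigma(X_n,X^*)\,Q_n,\qquad n=0,1,\ldots.$$
The *error sequence* $Q=(Q_n)_n$ takes values in $\{-1,+1\}$, with $+1$ marking a correct response. It is independent of $X^*$, and its law $\mu$ is known but arbitrary. Let $\mu_n$ be the law of $(Q_0,\ldots,Q_{n-1})$. We call signs *fair* if they are iid and uniform.

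A policy may use a random seed $\xi$ that is independent of $(X^*,Q)$. The query $X_n$ and the estimate $\hat X_n\in[0,1]$ are measurable with respect to the $\sigma$-field $\mathcal F_n$ generated by $\xi,Z_0,\ldots,Z_{n-1}$. A policy is *consistent* if $\hat X_n\to X^*$ almost surely. Define
$$r_n=\inf\mathbb E[|X^*-\hat X_n|],\qquad \varepsilon_n=\sum_{q\in\{-1,+1\}^n}\min\{\mu_n(q),2^{-n}\},$$
where the infimum is over all policies. The *overlap* $\varepsilon_n$ is the least sum of the two error probabilities in a test of $\mu_n$ against fair signs. Such a test sees the errors directly, whereas a search policy sees only the responses.

## 3. Balanced bisection

**3.1. Updating process.** Each candidate location $y$ implies a string of past errors, $q_n(y)=(\sigma(X_t,y)Z_t)_{t<n}$. Define
$$L_n(y)=2^n\mu_n(q_n(y)),\qquad \Lambda_n=\int_0^1L_n(y)\,dy.$$
Let $\beta_n(y)$ be the mean under $\mu$ of the sign that follows the string $q_n(y)$. Set $\beta_n(y)=0$ if this string has probability zero.

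**LEMMA 3.1.** *Given the seed, the joint density of $X^*$ and the first $n$ responses is $2^{-n}L_n(y)$. The posterior density is $f_n=L_n/\Lambda_n$, and*
$$L_{n+1}(y)=L_n(y)\bigl(1+\beta_n(y)\sigma(X_n,y)Z_n\bigr).\tag{3.1}$$
*Moreover, $\Lambda_{n+1}=\Lambda_n(1+m_n(X_n)Z_n)$ and $\mathbb E[Z_n|\mathcal F_n]=m_n(X_n)$, where*
$$m_n(x)=\int_0^1f_n(y)\beta_n(y)\sigma(x,y)\,dy.$$

*Proof.* Fix the seed and $X^*=y$. Response strings and error strings then correspond bijectively through $q_n(y)$, which gives the joint density and the posterior. Equation (3.1) is the chain rule for $\mu$. Integrating it gives the recursion for $\Lambda_n$. Finally, the conditional probability of the next response is $\Lambda_{n+1}/(2\Lambda_n)$. □

**3.2. Balanced policies.** The function $m_n$ is continuous and $m_n(1)=-m_n(0)$, so it has a zero. A *balanced policy* repeats the following steps:

1. Choose $X_n$ with $m_n(X_n)=0$.
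2. Observe $Z_n$ and update $L_n$ by (3.1).

Under such a policy the responses are fair and $\Lambda_n=1$. For iid errors, $\beta_n=2p-1$, and we recover the PBA. In general the query need not be a posterior median. A similar intermediate value argument appears in [12].

## 4. Entropy optimality and its limits

Write $H(f)=-\int f\log f$ for a density $f$. Let $H(\mu_N)$ be the Shannon entropy of $\mu_N$, and let $H_b$ be the binary entropy function. The first result extends [14, Theorem 4.1] by the information identity used in [1, 10].

**THEOREM 4.1.** *For every error law and every policy,*
$$\mathbb E[H(f_N)]=H(\mu_N)-N+\Delta_N,\qquad \Delta_N:=\mathbb E[\log\Lambda_N].$$
*The excess $\Delta_N$ is nonnegative and nondecreasing in $N$. It is zero if and only if the first $N$ queries are almost surely balanced.*

Thus the balanced policies are exactly those that minimize the expected entropy at every horizon. The next result describes what they learn about $X^*$.

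**THEOREM 4.2.** *Let $Q$ be stationary and ergodic with entropy rate $1-C$, where $C>0$, and put $K=\lfloor1/C\rfloor$.*

(a) *Under any balanced policy, the posterior almost surely converges weakly to a distribution supported on at most $K$ points, one of which is $X^*$.*

(b) *Every policy satisfies $\liminf_n n^{-1}\log|X^*-\hat X_n|\ge-C$ almost surely. If $C>1/2$, the policy is balanced, and $\hat X_n$ is a posterior median, then $n^{-1}\log|X^*-\hat X_n|\to-C$ almost surely.*

(c) *For each $C\in(0,1/2]$ there is such an error process for which the balanced queries are unique and the limit in* (a) *has exactly $K$ atoms. With these queries, $\mathbb E[|X^*-\hat X_n|]\ge1/6$ for every $n$ and every estimate.*

Part (c) uses the following process.

*Example* 4.3. Let $K\ge2$ sensors answer in rotation. One of them, chosen uniformly and not revealed, is correct with probability $p\in(1/2,1]$. The others return fair signs. Given the working sensor, all errors are independent.

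Here the balanced policy runs a separate PBA on each sensor. A PBA produces fair responses whether or not its sensor works, so the policy never learns which run to trust. Other policies do converge geometrically, by Corollary 5.6, since Hoeffding's inequality for $\sum_{t<n}Q_t$ shows that $\varepsilon_n$ decays geometrically.

The failure persists for policies that are only nearly optimal.

**PROPOSITION 4.4.** *In Example* 4.3 *with $K=2$, every consistent policy satisfies $\lim_n\Delta_n\ge\log(e/2)=0.4426\ldots$.*

## 5. Main result: Sharp bounds on the expected residual

From here on, $\kappa=(\sqrt5-1)/2$, so that $\kappa^2+\kappa=1$.

**THEOREM 5.1.**

(a) *For every error law and every $N$,*
$$\varepsilon_N^2/4\le r_N\le230\,\varepsilon_N^{\kappa}.$$
*A randomized policy depending on $\mu_N$ meets the upper bound for every fixed value of $X^*\in[0,1)$.*

(b) *For every integer $d\ge1$ there are $N\le10d$ and an error law with $\varepsilon_N\le2^{-d}$ and $r_N\ge2^{-\kappa d}/384$. This lower bound holds even if each query may ask whether $X^*$ belongs to an arbitrary Borel set.*

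(c) *For every integer $d\ge1$ there are $N$ and an error law with $\varepsilon_N\le2^{1-d}$ and $r_N\le\varepsilon_N^2$.*

*Sketch of proof of Theorem* 5.1. Suppose that $\varepsilon_N$ is about $2^{-d}$, and ignore constants. After a small change to the error law, $L_N(X^*)\ge2^d$ with high probability.

Start with $2^{(1-\kappa)d}$ equal cells. The queries can be chosen so that the total likelihood of the false cells is a supermartingale. The probability that some false cell reaches likelihood $2^d$ is then at most $2^{-\kappa d}$.

Refine the first cell whose likelihood reaches $2^{\kappa d}$. It is false with probability at most $2^{(1-2\kappa)d}$. This mistake costs only the cell length $2^{-(1-\kappa)d}$, so it again contributes $2^{-\kappa d}$.

If the true cell is refined, we face the same problem with $(1-\kappa)d$ in place of $d$. The resulting residual is $2^{-(1-\kappa)d-\kappa(1-\kappa)d}$, which equals $2^{-\kappa d}$ because $1-\kappa^2=\kappa$. The oracle in (b) forces every policy to incur one of these costs.

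**5.1. Proof of the main result.** We begin with the general lower bound, which holds for any prior.

**PROPOSITION 5.2.** *If $X^*$ has density $f_0$, then every policy satisfies $\mathbb E[|X^*-\hat X_N|]\ge(c\,\varepsilon_N)^2/4$, where $c=\int_0^1\min\{f_0,1\}>0$.*

*Proof.* Fix the seed. The joint density of the target and the responses is at least
$$2^{-N}\min\{f_0(y),1\}\min\{L_N(y),1\}.$$
By the bijection in Lemma 3.1, this minorant has total mass $c\,\varepsilon_N$. It is bounded by $2^{-N}$, so it gives mass at most $2h$ to $\{|y-\hat X_N|\le h\}$. Hence $\mathbb P(|X^*-\hat X_N|>h)\ge c\,\varepsilon_N-2h$. Integrate over $0\le h\le c\,\varepsilon_N/2$. □

For the upper bound, fix the target $x^*$ and let the policy use a fresh coin at each step. Let $\mathcal G_n$ be generated by the errors and coins before step $n$. The next lemma adapts the coin flip of Burnashev and Zigangirov [2] to arbitrary error laws and arbitrary weights.

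**LEMMA 5.3.** *At step $n$, suppose the policy has chosen points $0=x_0<\cdots<x_M=1$ that include all earlier queries, and weights $w_1,\ldots,w_M\ge0$. Write $L_n(i)$ for the constant value of $L_n$ on cell $i$, the interval $[x_{i-1},x_i)$. There is a random choice of $X_n\in\{x_0,\ldots,x_M\}$, made without knowledge of $x^*$, such that*
$$\mathbb E\Bigl[\sum_{i\ne k}w_iL_{n+1}(i)\Bigm|\mathcal G_n\Bigr]\le\sum_{i\ne k}w_iL_n(i),$$
*where $k$ is the cell containing $x^*$.*

*Proof.* Put $\gamma_i=w_iL_n(i)\beta_n(i)$, and let $s_i$ be the value of $\sigma(X_n,\cdot)$ on cell $i$. The sum $\sum_i\gamma_is_i$ takes opposite values at $X_n=0$ and $X_n=1$. We can therefore randomize between two adjacent endpoints so that $\sum_i\gamma_i\bar s_i=0$, where $\bar s_i=\mathbb E[s_i|\mathcal G_n]$.

At most one $s_i$ is random, so $\mathbb E[s_is_k|\mathcal G_n]=\bar s_i\bar s_k$ for $i\ne k$. The response is $Z_n=s_kQ_n$. Given $\mathcal G_n$, the sign $Q_n$ has mean $\beta_n(k)$ and is independent of the new coin. By (3.1), the expected increment is
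$$\beta_n(k)\,\bar s_k\sum_{i\ne k}\gamma_i\bar s_i=-w_kL_n(k)\,\beta_n(k)^2\,\bar s_k^2\le0.\qquad\square$$

The freedom to choose the weights lets a single supermartingale control cells of all sizes.

**PROPOSITION 5.4.** *For every error law, every $N$, and every real $d\ge0$, there is a policy such that, for all $x^*\in[0,1)$,*
$$\mathbb E[|x^*-\hat X_N|]\le\mathbb P(L_N(x^*)<2^d)+73\cdot2^{-\kappa d}.$$

*Proof.* For $j\ge0$ set
$$t_j=(1-\kappa^{2j})d,\qquad\theta_j=2^{t_j},\qquad h_j=4^{-j}2^{-\lceil\kappa t_j\rceil}.$$
Since $t_j-t_{j-1}=\kappa^{2j-1}d$ and $\kappa^2+\kappa=1$, for $j\ge1$ we have
$$\kappa t_{j-1}+t_j-t_{j-1}=\kappa d,\qquad 2\kappa t_{j-1}-\kappa t_j+d-t_{j-1}=\kappa d.\tag{5.1}$$
Fix $D\ge1$ with $h_D\le2^{-\kappa d}$. The ratios $M_j=h_{j-1}/h_j$ are integers. A cell of *level* $j$ will have length $h_j$ and weight $w_j=2^{-j-1}/(M_j\theta_{j-1})$.

The policy starts with $M_1$ equal cells of level 1. At each time $n=0,\ldots,N$ it does the following:

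1. While the deepest level $j$ is less than $D$ and some cell of that level has $L_n\ge\theta_j$, split the leftmost such cell into $M_{j+1}$ equal cells of level $j+1$.
2. If $n<N$, query according to Lemma 5.3.
3. If $n=N$, select a cell of smallest level among those with $L_N\ge2^d$ and return its midpoint. If there is none, return $1/2$.

At most one cell of each level is ever split. Thus all cells of level at least $j$ lie in one interval of length $h_{j-1}$.

Cells of level $j$ are created with likelihood at most $2\theta_{j-1}$. This is clear for $j=1$. For the induction, a level-$j$ cell that is split has either just been created or had likelihood below $\theta_j$ before the latest response. Since a response at most doubles a likelihood, in both cases its likelihood is at most $2\theta_j$.

Call a cell *false* if it does not contain $x^*$, and consider
$$W=\sum_{\text{false cells}}(\text{weight})\times(\text{likelihood})+\sum_{\substack{j\le D\\ \text{level }j\text{ not yet created}}}2^{-j}.$$
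Initially $W\le1$. Creating level $j$ adds at most $2M_jw_j\theta_{j-1}=2^{-j}$ to the first sum, so splitting never increases $W$. By Lemma 5.3, the values of $W$ at the start of successive steps form a nonnegative supermartingale. The maximal inequality gives, for $\theta>0$,
$$\mathbb P(\text{a false level-}j\text{ cell of the current partition ever has likelihood}\ge\theta)\le\frac{2^{j+1}M_j\theta_{j-1}}{\theta}.\tag{5.2}$$

Suppose that $L_N(x^*)\ge2^d$, so that the true cell is eligible in step 3. There are three cases.

- A false cell of level $j$ is selected. The true cell then has level at least $j$, so the residual is at most $h_{j-1}$. The event in (5.2) occurs with $\theta=2^d$.
- The true cell is selected and has level $j<D$. Its likelihood is at least $2^d\ge\theta_j$, yet it was not split. Hence a false cell of level $j$ was split, and the event in (5.2) occurs with $\theta=\theta_j$. The residual is at most $h_j$.
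- The true cell is selected and has level $D$. The residual is at most $2^{-\kappa d}$.

Now use $h_{j-1}\le4^{1-j}2^{-\kappa t_{j-1}}$, $1/h_j\le2\cdot4^j2^{\kappa t_j}$, and (5.1). The first two cases contribute at most
$$\sum_{j=1}^D2^{j+1}\left(\frac{h_{j-1}^2\theta_{j-1}}{h_j2^d}+\frac{h_{j-1}\theta_{j-1}}{\theta_j}\right)\le\sum_{j\ge1}2^{j+1}(32+4)4^{-j}2^{-\kappa d}=72\cdot2^{-\kappa d}.$$
The residual never exceeds 1, so the claim follows. □

We next construct the oracle that matches this bound.

**PROPOSITION 5.5.** *For every integer $d\ge0$ there are $N_d\le10d$ and a law $\mu^{(d)}$ on $\{-1,+1\}^{N_d}$ with the following properties. Its support contains at most a fraction $2^{-d}$ of all strings. Every policy, even one that asks arbitrary Borel questions, has expected residual at least $c_02^{-\kappa d}$ after $N_d$ queries, where $c_0=1/384$.*

*Proof.* We use repeatedly that, for any Borel set $B$ and any real $t$,
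$$\int_B|y-t|\,dy\ge|B|^2/4.\tag{5.3}$$
We argue by induction on $d$. For $d=0$, take $N_0=0$ and apply (5.3). For $d\ge1$ put
$$a=\lceil\kappa d\rceil+2,\qquad b=d-\lceil\kappa d\rceil,$$
so that $a+b=d+2$ and $0\le b\le\kappa^2d$. The oracle draws one of three types uniformly at random. It then generates four independent blocks of errors as follows.

| | Block 1 | Block 2 | Block 3 | Block 4 |
|---|---|---|---|---|
| Length | $a$ | $a+b$ | $b$ | $N_b$ |
| Type 1 | all correct | fair | all correct | fair |
| Type 2 | fair | all correct | fair | fair |
| Type 3 | all correct | fair | fair | law $\mu^{(b)}$ |

Each type is supported on at most a fraction $2^{-a-b}$ of the strings, and $3\cdot2^{-a-b}\le2^{-d}$. Also, $N_d=2(d+2)+N_b\le6d+10\kappa^2d\le10d$.

By conditioning on the seed, we may assume that the policy is deterministic. Fix a response string $u$ for block 1. Let $I$ be the set of targets for which correct answers produce $u$, and let $\ell=|I|$. These numbers sum to 1 over $u$, and we consider only $\ell>0$. Let $R_i$ be the expectation, given type $i$, of the residual multiplied by the indicator that block 1 returns $u$.

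*Type* 3. The string $u$ has probability $\ell$. Given $u$, the target is uniform on $I$, and the responses in blocks 2 and 3 act as an independent seed. Let $F(y)=|I\cap[0,y]|/\ell$. Then $F(X^*)$ is uniform and determines $X^*$ almost surely. Moreover, $|X^*-\hat X|\ge\ell\,|F(X^*)-F(\hat X)|$. The induction hypothesis, applied to the target $F(X^*)$, gives
$$R_3\ge\ell^2c_02^{-\kappa b}.\tag{5.4}$$

*Types* 1 *and* 2. We claim that
$$R_1+R_2\ge2^{-a}\min\{\ell,2^{-b}\}/16.\tag{5.5}$$
Write $v$ for the responses in block 2, $w$ for those in blocks 3 and 4, and $\hat X(v,w)$ for the estimate. Let $v(y)$ be the string that correct answers produce in block 2, after $u$, when the target is $y$. Put
$$B_v=\{y:v(y)=v\},\qquad\lambda(y)=|B_{v(y)}|,\qquad\bar\lambda=\int_0^1\lambda(y)\,dy=\sum_v|B_v|^2.$$
Let $U$ be the uniform law on strings $w$. Let $P_{x,v}$ be the law of $w$ under type 1, given the target $x$ and the responses $u,v$. Then $P_{x,v}\le2^bU$, and
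$$R_1=2^{-a-b}\sum_v\int_I\sum_wP_{x,v}(w)\,|x-\hat X(v,w)|\,dx,$$
$$R_2=2^{-a}\sum_v\int_{B_v}\sum_wU(w)\,|y-\hat X(v,w)|\,dy.$$
In $R_1$, discard the terms with $|B_v|=0$ and average each remaining term over $y\in B_v$. In $R_2$, use $U\ge2^{-b}P_{x,v}$ and average over $x\in I$. The triangle inequality then gives
$$R_1+R_2\ge2^{-a-b}\int_I\int_0^1\frac{|x-y|}{\max\{\ell,\lambda(y)\}}\,dy\,dx\ge\frac{2^{-a-b}\,\ell}{16\max\{\ell,2\bar\lambda\}}.$$
The last step applies (5.3) to the set $\{\lambda\le2\bar\lambda\}$, which has measure at least $1/2$ by Markov's inequality.

If $2\bar\lambda\le2^{-b}$, this proves (5.5). Otherwise, (5.3) gives $R_2\ge2^{-a}\bar\lambda/4\ge2^{-a-b}/8$, and (5.5) again holds.

*Combining the types.* If $\ell\le2^{-b}$, then (5.5) and $a\le\kappa d+3$ yield $R_1+R_2\ge\ell\,2^{-\kappa d}/128$.

If $\ell>2^{-b}$, then (5.4), (5.5), and the arithmetic–geometric mean inequality yield
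$$R_1+R_2+R_3\ge2^{-d-6}+\ell^2c_02^{-\kappa b}\ge\frac{\ell\sqrt{c_0}}4\,2^{-(d+\kappa b)/2}\ge\frac{\ell\,2^{-\kappa d}}{128}.$$
Here we used $d+\kappa b\le(1+\kappa^3)d=2\kappa d$. Summing over $u$ and dividing by 3 completes the induction. □

*Proof of Theorem* 5.1. (a) The lower bound is Proposition 5.2. For the upper bound we may assume that $\varepsilon=\varepsilon_N<1/2$. Let $T=\{q:\mu_N(q)\ge2^{-N}\}$, which is nonempty and satisfies
$$\varepsilon=\mu_N(T^c)+2^{-N}\#T.$$
Let $\nu$ be the average of $\mu_N$ and the uniform law on $T$. Then $2^N\nu(q)\ge1/(2\varepsilon)$ on $T$, and $\nu(T^c)\le\varepsilon/2$.

Apply Proposition 5.4 to the error law $\nu$ with $2^d=1/(2\varepsilon)$. Since $\mu_N\le2\nu$, the expected residual of the resulting policy under $\mu_N$ is at most twice that under $\nu$. It is therefore at most $\varepsilon+146(2\varepsilon)^\kappa\le230\,\varepsilon^\kappa$.

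(b) The overlap is at most the fraction of strings in the support, so Proposition 5.5 applies.

(c) Let $N=2d+1$. With probability $2^{-d}$, let the first $d$ responses be wrong and the remaining errors be fair. Otherwise, let all responses be correct. Then $\varepsilon_N=2^{-d}+2^{-N}$. A first query at 0 reveals which case holds and leaves $d-1$ or $2d$ noise-free bisection steps, respectively. Hence
$$r_N\le2^{-d}2^{-(d-1)}/4+2^{-2d}/4\le\varepsilon_N^2.\qquad\square$$

**5.2. Consistency and geometric convergence.** The policy above depends on the horizon. Restarting it gives a single policy for all times.

**COROLLARY 5.6.** *Let $X^*$ have any density on $[0,1)$, and let the error law $\mu$ be arbitrary and known.*

(a) *A consistent policy exists if and only if $\mu$ is singular with respect to the law of fair signs.*

(b) *A policy with $\mathbb E[|X^*-\hat X_n|]=O(c^{-n})$ for some $c>1$ exists if and only if $\varepsilon_n=O(2^{-\gamma n})$ for some $\gamma>0$.*

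*Proof.* Under fair signs, the martingale $2^n\mu_n(Q_0,\ldots,Q_{n-1})$ converges to the density of the absolutely continuous part of $\mu$ [5, Chapter 4]. By bounded convergence, singularity is equivalent to $\varepsilon_n\to0$. Necessity in both parts now follows from Proposition 5.2.

For sufficiency, note that the law of $(Q_m,\ldots,Q_{n-1})$ has overlap
$$\sum_{q'}\min\Bigl\{\sum_q\mu_n(q,q'),\,2^{m-n}\Bigr\}\le\sum_{q,q'}\min\{\mu_n(q,q'),2^{m-n}\}\le2^m\varepsilon_n.$$
Choose times $n_0<n_1<\cdots$. On each window $[n_k,n_{k+1})$, run the policy of Theorem 5.1(a) afresh for the marginal law of that window. Report its estimate at the times in $[n_{k+1},n_{k+2})$. This estimate has expected residual at most $230(2^{n_k}\varepsilon_{n_{k+1}})^\kappa$ for every target.

For (a), choose the times so that $2^{n_k}\varepsilon_{n_{k+1}}\le2^{-k}$. The expected residuals of the successive estimates are then summable, which gives almost sure convergence.

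For (b), take $n_k=B^k$ with an integer $B\ge\max\{2,2/\gamma\}$. The expected residual at time $n$ is then $O(2^{-\kappa\gamma n/(2B)})$. □

## 6. Summary and future research

Geometric convergence is possible for every known error law that can be distinguished from fair signs with geometrically small error, and for no other. The worst residual at a given overlap $\varepsilon$ has exact order $\varepsilon^\kappa$. Within the class of stationary ergodic errors, an entropy rate below half a bit guarantees that entropy-optimal policies locate the target, and no larger rate does.

Three questions remain:

(i) Restarting loses a constant factor in the exponent. Can one policy attain $O(\varepsilon_n^\kappa)$ at all times simultaneously?

(ii) Example 4.3 has a hidden periodic state. Which mixing conditions restore the consistency of balanced policies at entropy rates of half a bit or more?

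(iii) The policy of Proposition 5.4 needs the conditional means of the error law, and we make no claim about its running time. For which classes of laws can it be implemented efficiently?

## Appendix. Additional proofs

Write $L_n^*=L_n(X^*)=2^n\mu_n(Q_0,\ldots,Q_{n-1})$.

*Proof of Theorem* 4.1. By Lemma 3.1,
$$\mathbb E[H(f_N)]=\mathbb E[-\log f_N(X^*)]=-\mathbb E[\log L_N^*]+\mathbb E[\log\Lambda_N],$$
and $\mathbb E[\log L_N^*]=N-H(\mu_N)$. The same lemma gives
$$\Delta_{n+1}-\Delta_n=\mathbb E\bigl[1-H_b\bigl((1+m_n(X_n))/2\bigr)\bigr].$$
This is nonnegative, and it vanishes exactly when $m_n(X_n)=0$ almost surely. □

To prove Theorem 4.2, we show that a balanced policy must spend a fraction $C$ of its queries near $X^*$. The first $s$ queries cut $[0,1)$ into at most $s+1$ half-open cells. Let $J_s$ be the cell containing $X^*$, and let $V_{s,n}$ count the times $t\in[s,n)$ with $X_t\in J_s$.

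**LEMMA A.1.** *For every error law and every balanced policy, $|J_n|L_n^*\le1$ almost surely, and*
$$\mathbb E\bigl[2^{-V_{s,n}}L_n^*/L_s^*\bigr]\le s+1\qquad\text{for }0\le s\le n.$$

*Proof.* Since $\Lambda_n=1$, the product $|J_n|L_n^*$ is the posterior probability of the cell $J_n$. This proves the first claim.

Condition on $\xi$ and $Q$. The search then becomes a deterministic comparison tree, whose nodes at depth $t$ are the possible cells $J_t$. Given also $J_s$, the target is uniform on $J_s$. Below that node, the tree branches only at queries lying in $J_s$. Kraft's inequality therefore gives
$$\mathbb E\bigl[2^{-V_{s,n}}/|J_n|\bigm|\xi,Q,J_s\bigr]=\frac1{|J_s|}\sum_{\text{descendants at depth }n}2^{-V_{s,n}}\le\frac1{|J_s|}.$$
By the first claim, the expectation in the lemma is at most $\mathbb E[1/(|J_s|L_s^*)]$. Given $\mathcal F_s$, each cell of positive posterior probability contributes exactly 1 to this last expectation. □

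*Proof of Theorem* 4.2. The Shannon–McMillan–Breiman theorem [4] gives $\log L_n^*=Cn+o(n)$ almost surely.

Consider a balanced policy. By Lemma A.1 and Markov's inequality, the probability that $2^{-V_{s,n}}L_n^*/L_s^*>n^4$ for some $s\le n$ is at most $(n+1)^2/n^4$. The Borel–Cantelli lemma shows that, almost surely,
$$V_{s,n}\ge C(n-s)-o(n)\ \text{ uniformly in }s\le n,\qquad|J_n|\le2^{-Cn+o(n)}.\tag{A.1}$$

(a) Let $S$ be the set of $y\in[0,1]$ such that every open interval with rational endpoints containing $y$ receives queries with lower asymptotic frequency at least $C$. Distinct points have disjoint neighborhoods, so $\#S\le K$. By (A.1), $X^*\in S$ almost surely.

By martingale convergence, the posterior converges weakly to the conditional law of $X^*$ given $\mathcal F_\infty$. The set $S$ is determined by the queries, so this law is supported on $S$. Since the law is discrete, $X^*$ is almost surely one of its atoms.

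(b) For any policy, the joint density in Lemma 3.1 gives
$$\mathbb P(|X^*-\hat X_n|\le h,\ L_n^*\le t)\le2ht.$$
Take $t=2^{(C+\eta)n}$ and $h=2^{-(C+2\eta)n}$ with $\eta>0$. Applying the Borel–Cantelli lemma and letting $\eta\downarrow0$ proves the first assertion.

Now let $C>1/2$ and let the policy be balanced. Fix $\alpha\in(0,1)$ and put $s=\lfloor\alpha n\rfloor$. Let $\hat J_n$ be the time-$s$ cell that receives more than half of the queries $X_s,\ldots,X_{n-1}$, or the empty set if there is none. This set is $\mathcal F_n$-measurable, and by (A.1) it equals $J_s$ for all large $n$.

If uniformly bounded variables $Y_n$ converge almost surely to 1, then so do $\mathbb E[Y_n|\mathcal F_n]$ [5, Chapter 4]. Taking $Y_n$ to be the indicator of $\{X^*\in\hat J_n\}$ shows that the posterior probability of $\hat J_n$ tends to 1. Every posterior median therefore eventually lies in the closure of $J_s$. By (A.1), $\limsup_n n^{-1}\log|X^*-\hat X_n|\le-\alpha C$. Let $\alpha\uparrow1$.

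(c) Use Example 4.3 with $1-H_b(p)=KC$, which is possible because $0<KC\le1$. If $G$ is the working sensor, then $((n-G)\bmod K,\,Q_n)_n$ is a stationary irreducible finite Markov chain on its attainable states. Hence $Q$ is stationary and ergodic. Its entropy rate is $(K-1+H_b(p))/K=1-C$.

For $k=0,\ldots,K-1$ put
$$g_n^k(y)=\prod_{t<n,\ t\equiv k\ (\mathrm{mod}\ K)}\bigl(1+(2p-1)\sigma(X_t,y)Z_t\bigr).$$
Then $L_n=K^{-1}\sum_kg_n^k$. For $k\equiv n \pmod K$,
$$\Lambda_{n+1}-\Lambda_n=\frac{2p-1}K\,Z_n\int_0^1g_n^k(y)\sigma(X_n,y)\,dy.$$
So $X_n$ is balanced exactly when it halves the mass of $g_n^k$. By induction, each $g_n^k$ is a probability density that is positive exactly on an interval. The balanced query is thus unique, and $g^k$ follows the PBA recursion.

The responses are fair, as they are for the PBA in [14]. Consequently the $K$ recursions are independent, and each has the law of a PBA run from the uniform prior. The PBA posterior almost surely converges weakly to the point mass at its target [14, Corollary 5.9]; for $p=1$ this is immediate. Hence our limiting posterior gives mass $1/K$ to each of $K$ independent uniform points $Y_0,\ldots,Y_{K-1}$. With indices taken modulo $K$,
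$$\mathbb E[|X^*-\hat X_n|]=\frac1K\sum_k\mathbb E[|Y_k-\hat X_n|]\ge\frac1{2K}\sum_k\mathbb E[|Y_k-Y_{k+1}|]=\frac16.\qquad\square$$

*Proof of Proposition* 4.4. Let $\tilde{\mathbb E}$ denote expectation when the policy is fed fair responses. With $g_n^k$ as above, put $A_n=\int g_n^0$ and $B_n=\int g_n^1$. Under $\tilde{\mathbb E}$ these are nonnegative martingales starting at 1, and only one of them moves at each step. Moreover,
$$\Lambda_n=(A_n+B_n)/2,\qquad\Delta_n=\tilde{\mathbb E}[\Lambda_n\log\Lambda_n].$$

We first show that consistency forces $\tilde{\mathbb E}[\min\{A_n,B_n\}]\to0$. Let $\rho_n=\mathbb E[|X^*-\hat X_n|]$, which tends to 0. Fix $h>0$, and let $A_n'$ and $B_n'$ be the masses of $g_n^0$ and $g_n^1$ within distance $h$ of $\hat X_n$. Markov's inequality gives
$$\tilde{\mathbb E}[A_n-A_n'+B_n-B_n']\le2\rho_n/h.$$
For fixed $y$ and $y'$, the product $g_n^0(y)g_n^1(y')$ is a martingale with mean 1. Integrating it over $|y-y'|\le2h$ yields $\tilde{\mathbb E}[A_n'B_n']\le4h$. Thus
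$$\tilde{\mathbb E}[\min\{A_n,B_n\}]\le2\rho_n/h+2\sqrt h.$$
Letting $n\to\infty$ and then $h\downarrow0$ proves the claim.

Now define $\varphi(a,b)=(a+b)\ln\max\{a,b\}+2\min\{a,b\}$, with $\varphi(0,0)=0$. For $a<b$, it is linear in $a$ with slope $\ln b+2$. For $a>b$, its slope is $\ln a+1+b/a$, which increases from that same value. Hence $\varphi$ is convex in each variable separately, and Jensen's inequality at each step gives
$$2=\varphi(1,1)\le\tilde{\mathbb E}[\varphi(A_n,B_n)]\le2\tilde{\mathbb E}[\Lambda_n\ln(2\Lambda_n)]+2\tilde{\mathbb E}[\min\{A_n,B_n\}].$$
Since $\tilde{\mathbb E}[\Lambda_n]=1$, it follows that $\lim_n\Delta_n\ge(1-\ln2)/\ln2=\log(e/2)$. □
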